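\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ord}{\mathrm{Ord}}
\newcommand{\dep}{\mathrm{dep}}
\newcommand{\vol}{\mathrm{vol}}

\title{Structure Learning in Bayesian Networks by Order Sampling:\\
A Complexity Dichotomy for Large Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of sampling from the order-modular posterior over Bayesian
network structures. With a score-equivalent likelihood, a label-symmetric
prior and faithful data, this posterior tends to the uniform distribution on
the orders consistent with one Markov equivalence class. We classify this
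limit problem by the undirected components allowed in the essential graph.
If no component contains an induced diamond, the orders index simplices that
tile a convex polytope, adjacent swaps mix rapidly, and exact sampling takes
expected polynomial time. If diamonds are allowed, there is no
polynomial-time approximate sampler unless NP${}={}$RP, even for in-degree
two, and even on finite data whose structure-modular posterior is easy to
sample. For bounded in-degree and binary data generated from the BDeu model
itself, we sample the full order-modular posterior with vanishing expected
error in polynomial time, once the number of observations exceeds a fixed
polynomial in the number of variables. Under sparse priors,
polylogarithmically many observations suffice for subexponential time and
polynomial space.
\end{abstract}

\section{Introduction}

A Bayesian network describes a joint distribution by a directed acyclic
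graph (DAG) and one conditional distribution per node. Observational data
rarely single out one DAG. With few observations many models fit, and even
unlimited data leave a Markov equivalence class, which can have exponentially
many members. Bayesian model averaging answers a structural question, such as
whether one variable is an ancestor of another, by weighting each DAG with
its posterior probability. The general way to evaluate such averages is to
draw DAGs from the posterior.

Many samplers work with orders of the nodes. Friedman and Koller (2003)
introduced Order MCMC, and Niinim\"aki et al.\ (2016) extended it to partial
orders. Using the dynamic program of Koivisto and Sood (2004), He, Tian and
Wu (2015) obtained an exact order sampler and from it the DAG sampler DDS.
Its time and space grow as $2^n$ for $n$ variables, which confines it to
about 25 variables. These methods adopt an \emph{order-modular} prior, which
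weights each DAG by its number of topological orders. The extra weight is
usually seen as a bias accepted in return for easier computation, and Ellis
and Wong (2008) and He et al.\ (2015) proposed ways to remove it. The exact
algorithms for the \emph{structure-modular} prior, which has no such weight,
have indeed been slower (Tian and He, 2009; Talvitie et al., 2019; Harviainen
and Koivisto, 2024).

For large $n$ one can hope for guarantees only on favorable data. Zhou and
Chang (2023) proved rapid mixing for a chain on equivalence classes of
Gaussian models, under conditions that concentrate the posterior on one
class. They noted that Order MCMC resists their analysis. Chang et al.\
(2024) studied orders in a model where the DAG itself is identifiable. Once
the class is known, the structure-modular problem is solved: its posterior is
uniform on the class, and Wien\"obst et al.\ (2023) sample that distribution
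in polynomial time. To our knowledge the corresponding question for orders
has been open. The orders of one DAG can be sampled because they tile a
convex body, the order polytope (Stanley, 1986; Dyer et al., 1991; Karzanov
and Khachiyan, 1991). The orders of a class form a union of possibly
exponentially many order polytopes, and this union is in general not convex.

In this paper we settle the question for score-equivalent likelihoods and
label-symmetric priors. The answer depends on the \emph{diamond}, the
complete graph on four nodes with one edge removed. When the undirected part
of the essential graph has no induced diamond, we rearrange the union into a
single convex polytope by a volume-preserving, piecewise linear map. It
follows that the large-sample limit of Order MCMC with adjacent swaps mixes
rapidly inside the class, and that exact samples cost expected polynomial
time.

Next we extend the construction to classes with diamonds, at a cost
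exponential only in the number of edges in the blocks that contain them. For
bounded in-degree, this number is $O(\log n)$ with high probability under
every label-symmetric order-modular prior. The resulting algorithm, PDS,
therefore replaces the $2^n$ cost of DDS on data generated from the model.
For binary variables and the BDeu score it has vanishing expected error, and
it takes polynomial time when there are at least $n^C$ observations, for a
constant $C$. Under sparse priors it takes time $2^{o(n)}$ and polynomial
space with only polylogarithmically many observations.

Finally we show that diamonds make the problem NP-hard. The hard networks
have two parents per node, their class is easy to learn, and their
structure-modular posterior is easy to sample. On these data the prior that
was introduced for convenience is what makes the posterior intractable. This
differs from the large-sample hardness of Chickering et al.\ (2004), where
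the difficulty is to find a best model.

Section~\ref{s:back} fixes the model and reviews equivalence classes.
Section~\ref{s:alg} presents the polytope and the algorithms, and
Section~\ref{s:hard} the hardness results. Section~\ref{s:con} concludes.
All proofs are in Appendix~\ref{s:proofs}.

\section{Bayesian Learning with Orders}\label{s:back}

Let $V=\{1,\dots,n\}$, and let $D$ consist of $m$ complete observations. A
DAG $G$ has parent sets $Pa_i$. Whenever data are involved, DAGs have
in-degree at most a constant $k$. Given positive weights
$\rho(0),\dots,\rho(k)$, which may depend on $n$, put
\[
w(G)=p(D|G)\prod_{i\in V}\rho(|Pa_i|).
\]
Write $G\subseteq{\prec}$ if $\prec$ is a topological order of $G$. The
label-symmetric order-modular and structure-modular posteriors are
\[
p_\prec(\prec,G|D)\propto w(G)\,\mathbf 1[G\subseteq{\prec}],
\qquad
p_{\nprec}(G|D)\propto w(G).
\]
He et al.\ (2015) use $\rho(j)=1/\binom{n-1}{j}$ and $\rho(j)=1$.

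We assume that $p(D|G)$ is \emph{score equivalent}, that is, equal for
Markov equivalent DAGs. Our finite-data guarantees in
Theorems~\ref{t:avg} and~\ref{t:hard} concern binary variables and the BDeu
score with a fixed rational equivalent sample size $\alpha$ (Heckerman et
al., 1995). Under this score the table entries $P(X_i=1|x_{Pa_i})$ are a
priori independent Beta variables with both parameters $\alpha/2^{|Pa_i|+1}$.
The weights $\rho(j)$ are rationals with polynomially many bits. Distances
between distributions are in total variation.

\subsection{Markov Equivalence Classes}

The \emph{essential graph} of a class $\cC$ directs the edges on which all
members agree and leaves the others undirected. The connected components of
its undirected part, including single nodes, are the \emph{chain components}.
We use the following standard facts (Andersson et al., 1997; see also
Wien\"obst et al., 2023).
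\begin{itemize}
\item Each chain component $B$ is chordal. Its nodes all have the same set
$Pa(B)$ of parents outside $B$.
\item The members of $\cC$ arise by giving each chain component,
independently, an acyclic orientation in which the parents of every node are
pairwise adjacent. We call such an orientation \emph{moral}.
\item A moral orientation of a connected graph has one source, from which
every node is reachable.
\end{itemize}
A \emph{block} of $B$ is a bridge or a maximal 2-connected subgraph. The
blocks $K$ of $B$ satisfy $\sum_K(|K|-1)=|B|-1$. A chordal graph has no
induced diamond exactly when all its blocks are complete. Let $d(\cC)$ be the
total number of edges in the incomplete blocks of the chain components of
$\cC$.

Call a nonempty set $S$ \emph{characteristic} for $G$ if some $v\in S$, its
\emph{head}, satisfies $S-\{v\}\subseteq Pa_v$. Let $\chi(G)$ be the family
of these sets. Two DAGs are equivalent if and only if their families agree.
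For bounded $k$, one can test in polynomial time whether a given family has
this form, and if so construct the essential graph (Hemmecke et al., 2010).
For any set function $E$, M\"obius inversion gives
\begin{equation}\label{e:mob}
\sum_{i}\bigl[E(Pa_i\cup\{i\})-E(Pa_i)\bigr]
=\sum_{S\in\chi(G)}\ \sum_{T\subseteq S}(-1)^{|S-T|}E(T).
\end{equation}
Taking $E(T)=\sum_{j<|T|}\log\rho(j)$ shows that the prior factor in $w$ is
constant on classes. We may therefore write $w(\cC)$.

\subsection{Order MCMC in the Large-Sample Limit}

Let $\Ord(\cC)$ be the set of topological orders of members of $\cC$.
Members share their skeleton, so each such order belongs to exactly one
member. Hence $\cC$ has order-modular posterior mass proportional to
$w(\cC)|\Ord(\cC)|$, and given $\cC$ the order is uniform on $\Ord(\cC)$.

Suppose the data come from a positive distribution faithful to a member of
$\cC$, and $m\to\infty$ with $n$ fixed. By consistency of the BDeu score
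(Chickering, 2002), the order posterior tends to the uniform distribution on
$\Ord(\cC)$. Lazy Order MCMC with adjacent swaps, started in $\Ord(\cC)$,
then tends to the following chain.

The \emph{swap chain} on a set of orders picks one of the $n-1$ pairs of
consecutive nodes uniformly. With probability $1/2$ it exchanges them,
provided the result is in the set. Otherwise it stays.

\section{The Class Polytope and Sampling Algorithms}\label{s:alg}

\subsection{The Class Polytope}

A vector of distinct \emph{times} $t\in[0,1]^V$ defines an order, and each
order occupies a simplex of volume $1/n!$. Consider the class with essential
graph $u-c-v$. Its orders fill the nonconvex set $t_c<\max(t_u,t_v)$. Let
$\tau$ be the earliest time. For each of the two edges, record the time of
its later endpoint minus $\tau$, with a plus sign if that endpoint is $u$ or
$v$ and a minus sign if it is $c$. Call the results $y_1,y_2$. In these
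coordinates the set becomes
\[
\tau\ge0,\qquad \tau+|y_1|\le1,\qquad \tau+|y_2|\le1,\qquad y_1+y_2\ge0.
\]
This is convex, and its volume is $4/3!$. The last inequality forbids two
edges into $c$. It also says that if one edge enters $c$, then $c$ precedes
its other neighbor.

For a general class $\cC$, fix a moral orientation of each incomplete block,
and call this choice $\omega$. Let $\Ord(\cC,\omega)$ be the set of orders in
$\Ord(\cC)$ that induce $\omega$. These \emph{pieces} partition $\Ord(\cC)$.
There are at most $2^{d(\cC)}$ of them, so there is only one when
$d(\cC)=0$.

Introduce a real number $\tau_B$ for each chain component $B$. For each block
$K$ introduce a vector $y_K\in\mathbb R^K$, taken modulo constant vectors.
Volume is measured after normalizing one coordinate of $y_K$ to zero, and it
does not depend on which coordinate is chosen. The total dimension is $n$.
For $v\in B$ and blocks $K\ni v$ define
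\[
h_{K,v}=\max_{u\in K-\{v\}}\bigl(y_K(u)-y_K(v)\bigr)^{\!*},
\quad\text{where }(z)^*=-z,
\]
that is, $h_{K,v}=y_K(v)-\min_{u\in K-\{v\}}y_K(u)$, and put
\[
\Psi_v=\tau_B+\max\bigl(\{0\}\cup\{h_{K,v}:K\ni v\}\bigr).
\]
The \emph{class polytope} $Q(\cC,\omega)$ is given by
\begin{align}
&\tau_B\ge0,\quad \Psi_v\le1 &&\text{for all $B$ and $v$},\label{e:q1}\\
&\Psi_u\le\tau_B &&\text{for } u\in Pa(B),\label{e:q2}\\
&h_{K,v}+h_{K',v}\le0 &&\text{for distinct blocks } K,K'\ni v,\label{e:q3}\\
&y_K(u)\le y_K(v) &&\text{for arcs $u\to v$ of $\omega$ in $K$}.\label{e:q4}
\end{align}

\begin{theorem}\label{t:poly}
For every class $\cC$, of any in-degree, and every $\omega$, the set
$Q(\cC,\omega)$ is a convex polytope defined by polynomially many linear
inequalities. Up to null sets, $\Psi=(\Psi_v)_{v\in V}$ is a
volume-preserving bijection from $Q(\cC,\omega)$ onto the time vectors whose
order is in $\Ord(\cC,\omega)$, and its inverse is linear on the simplex of
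each order. In particular,
$\vol\,Q(\cC,\omega)=|\Ord(\cC,\omega)|/n!$.
\end{theorem}

\begin{remark}
If every edge is directed, $Q$ is the order polytope. Stanley (1986) related
that polytope to the chain polytope by a different piecewise linear map. For
tree components, (\ref{e:q3}) has the form of the inequalities of signed
posets (Reiner, 1993). If no edge is directed, $\Ord(\cC)$ consists of the
reversed perfect elimination orderings, studied by Chandran et al.\ (2003).
\end{remark}

\subsection{Order Sampling Algorithm}

The map $\Psi$ is Lipschitz, so the orders inherit the isoperimetry of a
convex body. This lets us follow the conductance argument that Karzanov and
Khachiyan (1991) gave for a single DAG.

\begin{theorem}\label{t:mix}
Let $\cC$ be a class of any in-degree.

(i) On each nonempty piece $\Ord(\cC,\omega)$, the swap chain has spectral
gap at least $1/(288n^4)$. From any start in the piece it is within distance
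$\epsilon$ of uniform after $O(n^4(n\log n+\log(1/\epsilon)))$ steps.

(ii) If $d(\cC)=0$, an exactly uniform element of $\Ord(\cC)$ can be drawn
from the essential graph in expected polynomial time.
\end{theorem}

\subsection{PDS Algorithm}

Given a nonempty list $\cL$ of distinct classes and a tolerance $\epsilon$,
Polytope DAG Sampling (PDS) proceeds as follows.
\begin{itemize}
\item Step 1: For each $\cC\in\cL$ and each nonempty piece, estimate
$\vol\,Q(\cC,\omega)$.
\item Step 2: Select a piece with probability proportional to $w(\cC)$ times
its estimated volume.
\item Step 3: Run the swap chain on that piece. Return the final order and
the member of $\cC$ consistent with it.
\end{itemize}
As in He et al.\ (2015), the error depends on the posterior mass $\Delta$ of
the list. Here $\Delta$ refers to $p_\prec$, and each entry of the list may
stand for exponentially many DAGs of unequal mass.

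\begin{theorem}\label{t:pds}
For any data, the output of PDS is within distance $1-\Delta+\epsilon$ of
$p_\prec(\prec,G|D)$. Apart from evaluating $w$, PDS takes time
$\sum_{\cC\in\cL}2^{d(\cC)}$ times a polynomial in $n$, $1/\epsilon$ and the
bit length of the weights. It uses polynomial space if the list is generated
one class at a time.
\end{theorem}

We build the list from independence tests, in the manner of Spirtes et al.\
(2000). Let the variables be binary. A \emph{test} for a set $S$ with
$2\le|S|\le k+1$ is a triple $(i,j,T)$ with distinct $i,j\in S$,
$S-\{i,j\}\subseteq T\subseteq V-\{i,j\}$ and $|T|\le2k$. For a distribution
$P$, let
\[
\dep_P(i,j|T)=\max_{x_T}|p_{11}p_{00}-p_{10}p_{01}|,\qquad
p_{ab}=P(X_i=a,X_j=b,X_T=x_T).
\]
Put $\gamma=C_0\sqrt{(\log n)/m}$, where $C_0$ is a large constant depending
on $k$. Let $\hat\chi$ contain the singletons and every set all of whose
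tests have empirical dependence above $\gamma$. Let $\cL_R$ list the classes
with $d(\cC)\le C_0\log n$ whose characteristic family is $\hat\chi$ together
with at most $R$ further sets of size at most $k+1$. If this list is empty,
PDS returns an arbitrary answer.

\begin{theorem}\label{t:avg}
Fix $k$, $\alpha$ and $\beta>0$. Draw an order and a DAG from the
order-modular prior, binary tables from the BDeu prior, and then $m$
observations. There are constants $C,c>0$ for which the following hold, with
expectations taken over the data.

(i) For any $\rho$ and $m\ge n^C$, PDS with the list $\cL_0$ runs in time
polynomial in $n$ and $m$. Its expected distance from $p_\prec(\prec,G|D)$ is
$O(1/n)$.

(ii) Suppose $\rho(j+1)\le\beta\rho(j)/n$ for all $j<k$. For every $m$, PDS
with a suitable list $\cL_R$ runs in polynomial space and in time
\[
\mathrm{poly}(n,m)\cdot\exp\bigl(n(\log n)^C/m^{c}\bigr).
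\]
Its expected distance from $p_\prec(\prec,G|D)$ is $O(1/\log n)$.
\end{theorem}

Part (i) covers both choices of $\rho$ made by He et al.\ (2015). Part (ii)
covers $\rho(j)=1/\binom{n-1}{j}$, and it does not require the posterior to
concentrate on one class.

\begin{remark}
Theorem~\ref{t:avg} is an average-case statement about a well-specified
model. Unlike DDS, PDS is not exact on every data set, and it does not
certify the value of $\Delta$.
\end{remark}

\section{Hardness Results}\label{s:hard}

Two nonadjacent nodes of a diamond compete for the earlier position. Many
diamonds can amplify this effect into two well-separated modes, which we use
to encode a cut in a graph. Reductions through two-phase gadgets go back to
work on independent sets (Dyer et al., 2002; Sly, 2010). Call a DAG a
\emph{diamond network} if its in-degree is at most two and each of its chain
components is a diamond or a single node.

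\begin{theorem}\label{t:hard}
There is a family $\mathcal F$ of diamond networks, with a bounded number of
descendants per node, for which (i) and (ii) hold.

(i) Unless NP${}={}$RP, no randomized polynomial-time algorithm, given the
class $\cC$ of any network in $\mathcal F$, samples within distance $1/2$ of
the uniform distribution on $\Ord(\cC)$.

(ii) Fix $k\ge2$, $\alpha$, and weights with
$|\log(\rho(j+1)/\rho(j))|=O(\log n)$. Give $G^*\in\mathcal F$ binary tables
with independent entries uniform on $[1/4,3/4]$, and draw $m=n^C$
observations, for a large enough integer constant $C$. Then
$p_{\nprec}(G|D)$ can be sampled from $D$ in polynomial time with expected
distance $O(1/n)$. Unless NP${}={}$RP, no polynomial-time algorithm samples
$p_\prec(G|D)$ with expected distance at most $1/2$ for all
$G^*\in\mathcal F$, even if it is also given $G^*$.

(iii) Unconditionally, for infinitely many $n$ there is a diamond network on
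$n$ nodes, of unbounded out-degree, for whose class the swap chain on
$\Ord(\cC)$ has mixing time $e^{\Omega(n)}$.
\end{theorem}

\begin{corollary}\label{c:dich}
Let $\mathcal H$ be a family of connected chordal graphs that is closed under
taking connected induced subgraphs. Consider classes whose chain components
all lie in $\mathcal H$. If the diamond is not in $\mathcal H$, their orders
can be sampled exactly uniformly in expected polynomial time. Otherwise they
cannot be sampled within distance $1/2$ of uniform in polynomial time, unless
NP${}={}$RP.
\end{corollary}

\section{Conclusion}\label{s:con}

Learning the equivalence class does not finish the work of an order sampler.
The remaining problem is convex after a change of coordinates when the chain
components have no induced diamonds, and it is NP-hard when diamonds are
allowed. Bounded in-degree networks drawn from a label-symmetric
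order-modular prior are close enough to the convex case for polynomial-time
sampling. In the worst case, the order-modular posterior can be intractable
on data whose structure-modular posterior is easy.

We have not obtained polynomial time when $m$ is much smaller than $n$, where
our bound is only subexponential. Scores that are not score equivalent, such
as K2, are not covered. We have not optimized the exponents, and we report no
experiments.

\appendix
\section{Proofs of Theorems and Corollary}\label{s:proofs}

\subsection{Proof of Theorem~\ref{t:poly}}

Both $h_{K,v}=\max_{u\in K-\{v\}}(y_K(v)-y_K(u))$ and $\Psi_v$ are maxima of
at most $n$ linear functions. So (\ref{e:q1})--(\ref{e:q4}) expand into
polynomially many linear inequalities. If $v$ maximizes $y_K$, then
$h_{K,v}=\max y_K-\min y_K$. Thus (\ref{e:q1}) implies
\begin{equation}\label{e:bound}
0\le\tau_B\le1,\qquad \max y_K-\min y_K\le1,
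\end{equation}
and $Q=Q(\cC,\omega)$ is a polytope.

Let $t$ have distinct coordinates, and let $s_K$ be the earliest node of
block $K$. Call the other nodes of $K$ \emph{late in $K$}. If $t$ orients $K$
morally, the late nodes are exactly those with an earlier neighbor in $K$.
Two neighbors of a node that lie in different blocks are nonadjacent.
Therefore the order of $t$ is in $\Ord(\cC,\omega)$ if and only if
\begin{enumerate}
\item[(a)] $t$ induces $\omega$ on the incomplete blocks;
\item[(b)] no node is late in two blocks; and
\item[(c)] $t_u<\min_{v\in B}t_v$ for all $B$ and $u\in Pa(B)$.
\end{enumerate}
Under (b), the identity $\sum_K(|K|-1)=|B|-1$ shows that exactly one node of
$B$ is late in no block. It must be the earliest node of $B$.

For such a $t$, define $\Phi(t)=(\tau,y)$ by
\[
\tau_B=\min_{v\in B}t_v,\qquad y_K(s_K)=0,\qquad
y_K(v)=t_v-\tau_B\ \text{ for $v$ late in $K$}.
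\]
If $v$ is late in $K$, then $h_{K,v}=t_v-\tau_B$. If $v=s_K$, then
\[
h_{K,v}=-\min_{u\in K-\{v\}}(t_u-\tau_B)<-(t_v-\tau_B)\le0.
\]
With (b), these two facts give (\ref{e:q3}) and $\Psi(\Phi(t))=t$. The other
constraints follow from (a), (c) and $t\in[0,1]^V$. So $\Phi(t)\in Q$.

Conversely, discarding a null set, take a point of $Q$ at which no $y_K$ has
a tie and all the inequalities are strict. Now let $s_K$ minimize $y_K$, and
normalize $y_K(s_K)=0$. Then $h_{K,v}>0$ exactly when $v\ne s_K$, and in that
case $h_{K,v}=y_K(v)$. By (\ref{e:q3}), each node has at most one such block.
By the counting identity, exactly one node $r_B$ of $B$ has none. Thus
$t=\Psi(\tau,y)$ satisfies
\begin{equation}\label{e:lin}
t_{r_B}=\tau_B,\qquad t_v=\tau_B+y_K(v)\quad(v\in K-\{s_K\}).
\end{equation}
For a fixed choice of the nodes $s_K$, (\ref{e:lin}) is a linear map of
determinant $\pm1$. In particular, ties in $t$ occur only on a null set.

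We check that $s=s_K$ is the earliest node of $K$. This is clear if $s=r_B$.
Otherwise $s\in K'-\{s_{K'}\}$ for another block $K'$, and (\ref{e:q3}) gives
\[
t_s-\tau_B=h_{K',s}<-h_{K,s}=\min_{u\in K-\{s\}}(t_u-\tau_B).
\]
So $t$ and $y_K$ order $K$ in the same way. Conditions (a), (b) and (c) now
follow from (\ref{e:q4}), (\ref{e:q3}) and (\ref{e:q2}), and $\Phi(t)$ is the
point we started from. Hence $\Phi$ and $\Psi$ are inverse up to null sets.
By (\ref{e:lin}), $\Phi$ is linear and volume-preserving on each order
simplex. \qed

\subsection{Proof of Theorem~\ref{t:mix}}

We use the following inequality, valid in any norm (Dyer and Frieze, 1991;
Lov\'asz and Simonovits, 1993). If a convex body of diameter at most $D_0$ is
partitioned into measurable sets $Q_1,Q_2,Q_3$, and $Q_1,Q_2$ are at distance
at least $\delta$, then
$\vol\,Q_3\ge(2\delta/D_0)\min(\vol\,Q_1,\vol\,Q_2)$.

Take the norm $\max_B|\tau_B|+\max_K(\max y_K-\min y_K)$, with the second
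term zero if there are no blocks. By (\ref{e:bound}), $Q$ has diameter at
most $3$. The map $\Psi$ is $1$-Lipschitz from this norm to the maximum norm.

Split the piece into nonempty sets $A_1,A_2$ with $|A_1|\le|A_2|$. Let $e$ be
the number of pairs in $A_1\times A_2$ that differ by one adjacent swap. Fix
a small $\eta>0$, and call a gap between consecutive times \emph{short} if it
is at most $\eta$. Among the time vectors of the piece, let $U_3$ contain
those with two short gaps, and those with a short gap whose swap leads to the
other part. Let $U_1,U_2$ be the remaining vectors with orders in $A_1,A_2$.
A given gap is short on a fraction at most $n\eta$ of a simplex, so
\[
n!\,\vol\,U_3\le2en\eta+O(\eta^2)\qquad(\eta\to0).
\]

Suppose $t\in U_1$, $t'\in U_2$ and $\|t-t'\|_\infty<\eta/2$. Any two nodes
ordered differently by $t$ and $t'$ are within $\eta$ of each other in $t$.
They must form the only short gap of $t$. Swapping them gives the order of
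$t'$, so $t\in U_3$, a contradiction. Thus $\Psi^{-1}(U_1)$ and
$\Psi^{-1}(U_2)$ are at distance at least $\eta/2$.

Apply the inequality and Theorem~\ref{t:poly}, divide by $\eta$, and let
$\eta\to0$. This gives $2en\ge|A_1|/3$. Each allowed swap has probability at
least $1/(2n)$, so the conductance is at least $1/(12n^2)$. The gap of a
reversible chain is at least half its squared conductance (Sinclair and
Jerrum, 1989). Since the chain is lazy, after $L$ steps every state has its
uniform probability up to relative error $n!\exp(-L/(288n^4))$. This
proves (i).

A starting order is easy to find. If $r$ is the earliest node of $B$, every
node of $B$ is reachable from $r$. So the source of each block is its node
nearest to $r$. In each component, try every $r$ until these sources agree
with $\omega$. If some component has no such $r$, the piece is empty.
Otherwise orient each complete block transitively from its source, and take
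a topological order of the resulting member of $\cC$.

For (ii) we use a known conversion (see G\"obel et al., 2024). After
$L=O(n^6)$ steps, the law $\mu$ of the chain has relative error at most
$\epsilon_0=2^{-n^2}$ with respect to the uniform law $\pi$. With probability
$1-\epsilon_0$, return the state of the chain. Otherwise compute $\mu$
explicitly, in time $2^{O(n\log n)}$, and draw from
$(\pi-(1-\epsilon_0)\mu)/\epsilon_0$, which is a probability distribution.
The output has law $\pi$, and the expected time is polynomial. \qed

\subsection{Proof of Theorem~\ref{t:pds}}

The volume of a full-dimensional polytope given by rational inequalities has
a fully polynomial randomized approximation scheme (Dyer et al., 1991). There
are at most $2^{O(n^2)}$ pieces in total. So polynomial work per piece makes
all estimates correct within a factor $e^{\pm\epsilon/8}$, except with
probability $\epsilon/4$. By Theorem~\ref{t:poly}, Step 2 then has error at
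most $\epsilon/4$. By Theorem~\ref{t:mix}, Step 3 reaches error $\epsilon/2$
in polynomial time. The output is thus within $\epsilon$ of the posterior
conditioned on $\cL$, which is at distance $1-\Delta$ from the posterior. For
the space bound, store one selected piece, and replace it by each new piece
with probability equal to the new weight divided by the running total. \qed

\subsection{Proof of Theorem~\ref{t:avg}}

Write $G^*$ and $P$ for the generating DAG and distribution. We first prove
three lemmas.

\begin{lemma}\label{l:test}
If $2\le|S|\le k+1$ and $S\notin\chi(G)$, then some test for $S$ has
dependence zero in every distribution that is Markov to $G$.
\end{lemma}

\begin{proof}
Let $i$ be the last node of $S$ in a topological order. Some $j\in S-\{i\}$
is not a parent of $i$. Take $T=(S\cup Pa_i)-\{i,j\}$. All of $T\cup\{j\}$
precedes $i$, and $Pa_i\subseteq T$. So $X_i$ and $X_j$ are independent
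given $X_T$.
\end{proof}

The next lemma is a quantitative form, for these tests, of the genericity of
faithfulness (Meek, 1995).

\begin{lemma}\label{l:anti}
Fix $G^*$. Suppose its table entries are independent, and each falls in any
interval of length $\ell$ with probability $O(\ell^{\xi})$, for a fixed
$\xi>0$. Then every test for a set $S\in\chi(G^*)$ satisfies
$\Pr[\dep_P(i,j|T)\le z]=O(z^{\xi/(5k+4)})$.
\end{lemma}

\begin{proof}
Assume $z<1$. Let $v$ be the head of $S$, and let $\theta$ be the probability
that $X_v=1$ when all parents of $v$ equal $1$. Take $x_T$ to be all ones,
and regard $p_{11}p_{00}-p_{10}p_{01}$ as a function of $\theta$.

If $v\in T$, then $i$ and $j$ are parents of $v$, and only $p_{11}$ depends
on $\theta$. If $v=i$, then $j$ is a parent of $v$. In this case $p_{11}$
increases with $\theta$, $p_{01}$ decreases, and the other two terms are
constant. The case $v=j$ is symmetric. So the function is affine in $\theta$.
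Its slope depends only on the other entries and is at least
$p_{00}\,\partial p_{11}/\partial\theta$.

Let $A=\{i,j\}\cup T\cup Pa_v$, so that $v\in A$ and $|A|\le3k+2$. Put
$b=z^{1/(5k+4)}$. Except with probability $O(b^\xi)$, all entries of the
nodes in $A$ lie in $[b,1-b]$. Generating the variables in topological order
then shows $p_{00}\ge b^{2k+2}$. The derivative
$\partial p_{11}/\partial\theta$ is the probability that all of $A-\{v\}$
equals $1$ when $X_v$ is forced to $1$, so it is at least $b^{3k+1}$.
Whenever the slope is at least $b^{5k+3}$, dependence at most $z$ confines
$\theta$ to an interval of length $2b$ determined by the other entries. This
also has probability $O(b^\xi)$.
\end{proof}

\begin{lemma}\label{l:typ}
With probability $1-O(1/n)$, a DAG from the order-modular prior has a class
with $d(\cC)\le C_0\log n$. If $\rho(j+1)\le\beta\rho(j)/n$ for all $j<k$,
then with probability $1-O(1/n)$ every node has $O(\log n)$ ancestors and
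descendants.
\end{lemma}

\begin{proof}
Given the order, the parent sets are independent, and each is uniform among
the sets of predecessors of its size. Let $Y$ count the nodes that have two
adjacent parents. The first $i-1$ nodes span at most $k(i-1)$ edges. So for
$i\ge3$ the $i$th node is counted with conditional probability at most
$k^3/(i-2)$. Hence $\mathbb E\,2^Y\le(en)^{k^3}$, and $Y=O(\log n)$ except
with probability $1/n$. The skeleton has at most $\binom k2Y$ triangles. Each
edge in an incomplete block of a chordal graph lies in a triangle, so
$d(\cC)\le3\binom k2Y$.

Under the sparsity condition, each edge has probability at most $\beta/n$
given the order and all other edges. Explore the descendants of a node by
scanning forward, or its ancestors by scanning backward. If $z$ nodes have
been found, counting the start, the next node joins with probability at most
$z\beta/n$. Each step therefore multiplies the expectation of
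$z(z+1)\cdots(z+p-1)$ by at most $1+p\beta/n$. At the end,
$\mathbb E z^p\le p!\,e^{p\beta}$. With $p=\lceil3\log n\rceil$, Markov's
inequality gives $\Pr[z\ge e^{\beta+1}p]\le n^{-3}$. Take a union bound over
the nodes.
\end{proof}

We now prove the theorem. Given $D$, the generating DAG is distributed
according to the posterior. So for any list computed from $D$,
\begin{equation}\label{e:bayes}
\mathbb E[1-\Delta]=\Pr[\text{the class of $G^*$ is not in the list}].
\end{equation}
By Hoeffding's inequality, with probability $1-O(1/n)$ all empirical cell
probabilities on at most $2k+2$ variables are accurate to within $\gamma/4$.
All empirical dependences are then accurate to within $\gamma$. On this
event, Lemma~\ref{l:test} gives $\hat\chi\subseteq\chi(G^*)$. A set of
$\chi(G^*)$ can be missed only if one of its tests has $\dep_P\le2\gamma$.
Call such a set \emph{weak}. The Beta distributions of BDeu satisfy
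Lemma~\ref{l:anti} with $\xi=\min(1,\alpha/2^{k+1})$.

(i) The sets of $\chi(G^*)$ have $O(n^{2k+1})$ tests in total. For $m\ge n^C$
with $C$ large, Lemma~\ref{l:anti} shows that no set is weak, except with
probability $O(1/n)$. Apply Lemma~\ref{l:typ}, (\ref{e:bayes}) and
Theorem~\ref{t:pds} with $\epsilon=1/n$.

(ii) Condition on a graph with the properties in Lemma~\ref{l:typ}. Call two
nodes \emph{related} if they have a common ancestor, counting a node as its
own ancestor. Each node is related to $O(\log^2n)$ others. For a test
$(i,j,T)$ of $S\in\chi(G^*)$, split $T\cup\{i,j\}$ into connected components
under this relation. Every node of $S$ is related to its head, so $S$ lies in
one component. Let $T_1$ be the part of $T$ in that component. Then
$(i,j,T_1)$ is a test for $S$. The variables in $T-T_1$ are jointly
independent of the component, so
\[
\dep_P(i,j|T)\ge2^{-4k}\dep_P(i,j|T_1).
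\]
For each $S$ there are only $(\log n)^{O(1)}$ such reduced tests. By
Lemma~\ref{l:anti}, the expected number of weak sets is at most
$R_0=n(\log n)^{C_1}m^{-c}$, for constants $C_1,c>0$. Take
$R=\lfloor R_0\log n\rfloor$. By Markov's inequality, the probability in
(\ref{e:bayes}) is $O(1/\log n)$. The list can be generated in polynomial
space by trying at most $\exp(O(R\log n))$ families. Theorem~\ref{t:pds}
with $\epsilon=1/n$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:hard}}

\paragraph{The gadget.}
Call the two nonadjacent nodes of a diamond its \emph{tips}. Times orient the
diamond morally exactly when both other nodes precede the later tip. The
volume of such times, with the tips below $x$ and $y$, is
\[
f(x,y)=\int_0^x\!\!\int_0^y\max(s,s')^2\,ds'\,ds
=\frac{x^3y}{3}+\frac{y^4}{6}\qquad(x\ge y),
\]
and $f$ is symmetric.

The gadget has $M$ diamonds, with tips $u_l,v_l$ for $1\le l\le M$. It also
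has two directed paths $p_0\to\dots\to p_{M+1}$ and $q_0\to\dots\to q_{M+1}$,
and arcs $u_l\to p_l$ and $v_l\to q_l$. The nodes $p_{M+1},q_{M+1}$ are its
\emph{terminals}. We will attach sinks whose parents are one or two
terminals.

The arcs into $p_l,q_l$ for $1\le l\le M$, and into two-parent sinks, belong
to v-structures. Reversing an arc into a terminal, or then into a one-parent
sink, would create a v-structure. Any moral orientations of the diamonds give
equivalent DAGs. So the result is a diamond network, and its chain components
are the diamonds and single nodes.

Given terminal times $x,y$, the admissible times of the other gadget nodes
have volume $W_M(x,y)$, where
\[
W_0(x,y)=xy,\qquad
W_M(x,y)=\int_0^x\!\!\int_0^y f(x',y')W_{M-1}(x',y')\,dy'\,dx'.
\]
On the positive quadrant, $W_M$ is symmetric, increasing in each argument and
homogeneous of degree $6M+2$. Put $Z_M=\max_{0\le r\le1}W_M(r,1-r)$.

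\begin{lemma}\label{l:gadget}
Along an infinite set $\mathcal M$ of integers, the functions
\[
\varphi_M(r)=M^{-1}\log\bigl(W_M(r,1-r)/Z_M\bigr)
\]
converge locally uniformly on $(0,1)$ to a continuous function $\varphi$. It
satisfies $\varphi(r)=\varphi(1-r)$, it attains the maximum value $0$, and
$\varphi(1/2)<0$.
\end{lemma}

\begin{proof}
We first bound $Z_M$ from below. Let $\lambda_1<\dots<\lambda_M$ and
$\mu_1<\dots<\mu_M$ be the order statistics of two independent samples with
density $3s^2$ on $[0,1]$. Write the times of $p_l,q_l$ as
$x\lambda_l,y\mu_l$, and use
$f(x\lambda,y\mu)\ge\min(\lambda,\mu)^4f(x,y)$. This gives
\[
(M!)^2W_M(x,y)\ge xy\Bigl(\frac{xyf(x,y)}9\Bigr)^{M}
\mathbb E\Bigl[\lambda_1\mu_1
\exp\Bigl(-2\sum_l|\log\lambda_l-\log\mu_l|\Bigr)\Bigr].
\]
The variable $-3\log\lambda_l$ is the $l$th largest of $M$ standard
exponentials, so its variance is $\sum_{i=l}^Mi^{-2}\le2/l$. Thus
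$\mathbb E|\log\lambda_l-\log\mu_l|=O(l^{-1/2})$. Also
$\mathbb E\log\lambda_1=-O(\log M)$. By Jensen's inequality, the expectation
above is at least $e^{-O(\sqrt M)}$. At $(x,y)=(0.6,0.4)$ we have
$xyf(x,y)=0.007936>9/1135$. Writing $z_M=(M!)^2Z_M$, we conclude that
\begin{equation}\label{e:low}
z_M\ge1135^{-M}\qquad\text{for large }M.
\end{equation}

Next we bound the value on the diagonal. Unroll the recursion $j$ times at
$(1/2,1/2)$. Each factor $f$ is at most $f(1/2,1/2)=1/32$, and
$W_M(x',y')\le Z_M(x'+y')^{6M+2}$. The sum $x'+y'$ is one minus the total of
$2j$ nonnegative gaps along the two paths. Integrating over all gaps with
total at most one yields
\[
W_{M+j}(\tfrac12,\tfrac12)\le Z_M\,32^{-j}\frac{(6M+2)!}{(6M+2+2j)!}
\le Z_M(1152M^2)^{-j}.
\]
Take $j=\lceil M/500\rceil$ and $M'=M+j$. Since $1152/1.002^2>1147$, for
large $M$ we get
\[
(M'!)^2W_{M'}(\tfrac12,\tfrac12)\le z_M\,1147^{-j}.
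\]
Now iterate the step $M\mapsto M'$. Infinitely many steps satisfy
$z_{M'}\ge z_M1140^{-j}$, since otherwise $z_M=O(1140^{-M})$ along the
sequence, contrary to (\ref{e:low}). At these steps,
\[
\varphi_{M'}(1/2)\le\tfrac1{501}\log(1140/1147)<0.
\]

It remains to pass to a limit. The recursion gives
$(M!)^2W_M(r,1-r)\le(r(1-r))^M$. By (\ref{e:low}), each maximizer of
$\varphi_M$ has $r(1-r)\ge1/1135$. Monotonicity and homogeneity give
\[
\varphi_M(r')-\varphi_M(r)\le
(6+2/M)\log\max\Bigl(\frac{r'}r,\frac{1-r'}{1-r}\Bigr).
\]
So the $\varphi_M$ are uniformly bounded and equicontinuous on compact
subintervals. Apply the Arzel\`a--Ascoli theorem to the indices $M'$ just
selected.
\end{proof}

\paragraph{Proof of (i).}
Maximum cut is APX-hard on cubic graphs (Alimonti and Kann, 2000). We use its
gap form: for some $\zeta\in(0,1)$, given a cubic graph on $N$ vertices and a
number $L$, it is NP-hard to distinguish a maximum cut of at least $L$ from
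one below $L-\zeta N$.

Let $\nu=\min\{|2r-1|:\varphi(r)=0\}$, which is positive by
Lemma~\ref{l:gadget}. Put $\delta=6\nu$ and $\vartheta=\zeta/6$. We will
choose a small rational $\epsilon>0$ and then a large $M\in\mathcal M$. Let
$\Lambda\ge M^2$ be an integer such that $\epsilon\Lambda$ is an integer.
None of these constants depends on the input graph.

Take one gadget for each vertex $i$, with terminal times $x_i,y_i$. Give each
terminal $(1-3\epsilon)\Lambda$ private sinks. For each edge $ij$, add
$2\epsilon\Lambda$ sinks whose parents are the $p$-terminal of $i$ and the
$q$-terminal of $j$. Add as many with $i$ and $j$ exchanged. These networks
form $\mathcal F$. They have $\Theta(N)$ nodes and a bounded number of
descendants per node.

A uniform order in $\Ord(\cC)$ is the order of a uniform admissible time
vector. The terminal times of that vector have density proportional to
\[
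\prod_iW_M(x_i,y_i)\bigl[(1-x_i)(1-y_i)\bigr]^{(1-3\epsilon)\Lambda}
\prod_{ij}\bigl[(1-\max(x_i,y_j))(1-\max(y_i,x_j))\bigr]^{2\epsilon\Lambda}.
\]
Substitute $(x_i,y_i)=(M/\Lambda)(a_i,b_i)$. Use $1-z\le e^{-z}$, the
identity $2\max(z,z')=z+z'+|z-z'|$, and the fact that the graph is cubic.
After removing a constant factor, the density is at most
\begin{equation}\label{e:dens}
\prod_ig(a_i,b_i)\cdot
\exp\Bigl(-\epsilon M\sum_{ij}\bigl(|a_i-b_j|+|b_i-a_j|\bigr)\Bigr),
\end{equation}
where $g(a,b)=W_M(a,b)e^{-M(a+b)}/Z_M$. When all $a_i,b_i\le7$, it is also at
least $e^{-O(N)}$ times (\ref{e:dens}), with an absolute constant. This
follows from $\Lambda\ge M^2$ and $1-z\ge e^{-z-z^2}$ for $0\le z\le1/2$.

In the coordinates $s=a+b$ and $r=a/s$, we have
$g=s^{6M+2}e^{-Ms}e^{M\varphi_M(r)}$. Put $J=(6/e)^{6M}$, the maximum of
$s^{6M}e^{-Ms}$. Since $\varphi_M\le0$, the integral of $g$ over the quadrant
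is at most $Je^{o(M)}$.

Call a vertex \emph{undecided} if $|a-b|<(1-\vartheta)\delta$. Then either
$s<6(1-\vartheta/2)$, or
$|2r-1|\le\nu(1-\vartheta)/(1-\vartheta/2)$. In the first case $s^6e^{-s}$ is
bounded away from its maximum. In the second, $r$ lies in a compact interval
on which $\varphi<0$. So for some $\kappa>0$ and all large $M\in\mathcal M$,
the integral of $g$ over the undecided region is at most $Je^{-\kappa M}$.
Choose $\epsilon<1/3$ with $6\delta\epsilon\le\kappa$.

The relative order of the two terminals of each gadget defines a cut. If an
uncut edge $ij$ has no undecided endpoint, then
\[
|a_i-b_j|+|b_i-a_j|\ge|(a_i-b_i)+(a_j-b_j)|\ge2(1-\vartheta)\delta.
\]
Fix a cut with $U$ uncut edges, and fix the set of undecided vertices. Each
undecided vertex exempts at most three edges from this bound and contributes
a factor $e^{-\kappa M}$. By the choice of $\epsilon$, the corresponding
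region has mass at most
\[
\bigl(Je^{o(M)}\bigr)^N\exp\bigl(-2(1-\vartheta)\delta\epsilon MU\bigr).
\]

For a lower bound on the total mass, take an optimal cut, with $U^*$ uncut
edges. Choose $r_0$ with $\varphi(r_0)=0$ and $|2r_0-1|=\nu$. Place each
$(a_i,b_i)$ in a square of side $1/M$ at $(6r_0,6-6r_0)$ or at its mirror
image, according to the side of $i$. A cut edge then contributes $O(1/M)$ to
the sum in (\ref{e:dens}), and an uncut edge contributes $2\delta+O(1/M)$. So
the total mass is at least
\[
\bigl(Je^{-o(M)}\bigr)^N\exp(-2\delta\epsilon MU^*).
\]

The $o(M)$ terms do not depend on the graph. If $U\ge U^*+\zeta N$, then
$(1-\vartheta)U-U^*\ge\zeta N/2$, because $U^*\le3N/2$. Summing over cuts and
undecided sets gives
\[
\Pr[U\ge U^*+\zeta N]\le
4^N\exp\bigl(-(\delta\epsilon\zeta-o(1))MN\bigr)\le2^{-N}
\]
for a large enough fixed $M\in\mathcal M$. A sampler with error at most $1/2$
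would thus find a cut within $\zeta N$ of the optimum with probability at
least $1/4$. The size of a cut can be checked, so NP${}={}$RP would follow.

\paragraph{Proof of (ii).}
We show that, with probability $1-O(1/n)$, both posteriors give mass
$1-O(1/n)$ to the class $\cC^*$ of $G^*$. Let $G$ belong to another class
$\cC$, and let $s\ge1$ be the size of the symmetric difference of $\chi(G)$
and $\chi(G^*)$. Always $s=O(n)$, and at most $n^{(k+1)s}$ classes have a
given $s$. No implied constant below depends on $C$.

First we compare the numbers of orders and of members. Let $Y$ consist of the
nodes in the $s$ differing sets and all their descendants in $G^*$. Then
$|Y|=O(s)$. For any $G'\in\cC$, keep the subgraph induced on $V-Y$ and give
the nodes of $Y$ their parents from $G^*$. The result is acyclic and has
characteristic family $\chi(G^*)$, so it lies in $\cC^*$. Consequently,
moving $Y$ to the end in a fixed topological order of $G^*$ maps $\Ord(\cC)$
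into $\Ord(\cC^*)$. Each image has at most $n^{|Y|}$ preimages. Moreover,
$G'$ is determined by its subgraph on $V-Y$ and the directions of its at most
$k|Y|+s$ edges that meet $Y$. Hence
\begin{equation}\label{e:count}
|\Ord(\cC)|\le n^{O(s)}|\Ord(\cC^*)|,\qquad |\cC|\le2^{O(s)}|\cC^*|.
\end{equation}

Next we compare the weights. Let $P_G(x)=\prod_iP(x_i|x_{Pa_i})$. This
distribution is Markov to $G$. It depends only on $\cC$ by (\ref{e:mob}), and
$P_{G^*}=P$. Let $b(T)$ be the log marginal likelihood of the columns $T$
under the Dirichlet prior with all parameters $\alpha/2^{|T|}$. Then
$\log p(D|G)=\sum_i[b(Pa_i\cup\{i\})-b(Pa_i)]$.

For $|T|\le k+1$, every cell of $P_T$ has probability at least $4^{-k-1}$. On
the Hoeffding event from the proof of Theorem~\ref{t:avg}, Stirling's formula
gives
\[
E(T):=b(T)-\sum_{x\in D}\log P(x_T)+\frac{2^{|T|}-1}2\log m
=m\,\mathrm{KL}(\hat P_T\|P_T)+O(1)=O(\log n).
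\]
Here $\hat P$ is the empirical distribution, and the last step bounds the
divergence by the $\chi^2$ distance. Apply (\ref{e:mob}) to $E$ and to the
prior, and note that $\sum_i2^{|Pa_i|}=|\chi(G)|$. We obtain
\begin{equation}\label{e:ratio}
\log\frac{w(\cC)}{w(\cC^*)}=\sum_{x\in D}\log\frac{P_G(x)}{P(x)}
-\frac{|\chi(G)|-|\chi(G^*)|}2\log m+O(s\log n).
\end{equation}

Let $v_G$ be the distance between $P_G$ and $P$. For one observation,
$\mathbb E\sqrt{P_G/P}\le\sqrt{1-v_G^2}$. By Markov's inequality, the first
term of (\ref{e:ratio}) exceeds $-mv_G^2+2(k+3)s\log n$ with probability at
most $n^{-(k+3)s}$. With probability $1-O(1/n)$, this happens for no class.

If $\chi(G)\supseteq\chi(G^*)$, then (\ref{e:count}) and (\ref{e:ratio})
bound the posterior odds of $\cC$ against $\cC^*$ by $(n^{O(1)}/\sqrt m)^s$,
under either prior. Otherwise Lemma~\ref{l:test} provides a test for a set of
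$\chi(G^*)$ that has dependence zero under $P_G$. By Lemma~\ref{l:anti}, with
probability $1-O(1/n)$ all tests for sets of $\chi(G^*)$ have
$\dep_P\ge n^{-C_2}$, for a constant $C_2$. Then $v_G\ge n^{-C_2}/4$, and the
odds are at most
\[
\exp\bigl(-mn^{-2C_2}/16+O(n\log(nm))\bigr).
\]
For $m=n^C$ with $C$ large, the odds sum to $O(1/n)$ over all classes other
than $\cC^*$.

On the same events $\hat\chi=\chi(G^*)$. Drawing a uniform member of this
class (Wien\"obst et al., 2023) therefore samples $p_{\nprec}(G|D)$ with
expected error $O(1/n)$.

Suppose there were a sampler for $p_\prec(G|D)$ as in the statement. Given a
cubic graph, construct $G^*$, generate tables and data, and run the sampler.
Polynomially many digits of the table entries reproduce the law of the data
up to error $O(1/n)$. Extend the sampled DAG by an almost uniform topological
order (Karzanov and Khachiyan, 1991). Under $p_\prec$ the order is uniform
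given the DAG, so the result is within $1/2+O(1/n)$ of uniform on
$\Ord(\cC^*)$. The argument for (i) again gives NP${}={}$RP.

\paragraph{Proof of (iii).}
Take one gadget with $M\in\mathcal M$, and give each terminal $\Lambda=AM$
private sinks, for a large integer constant $A$. Then $n=\Theta(M)$. The
terminal density is proportional to
$F(x,y)=W_M(x,y)(1-x)^\Lambda(1-y)^\Lambda$. Put $L=6M+2$ and
$s_0=L/\Lambda$. On the diagonal,
\[
F(x,x)\le W_M(\tfrac12,\tfrac12)(2x)^Le^{-2\Lambda x}
\le Z_Me^{M\varphi_M(1/2)}s_0^Le^{-L}.
\]
Take a maximizer of $W_M$ on the segment $x+y=s_0$. On the square of side
$1/\Lambda$ with this lower left corner,
\[
F\ge Z_Ms_0^L\exp\bigl(-L-2-(L+2)^2/\Lambda\bigr).
\]
The number of orders is $n!\iint F$, and the number in which the terminals
are consecutive is $2(n-1)!\int F(x,x)\,dx$. Since $\varphi(1/2)<0$, the
second is an $e^{-\Omega(M)}$ fraction of the first when $A$ is large. By
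symmetry, each terminal comes first in half of the orders. The swap chain can
change which one does only when they are consecutive. So its conductance is
$e^{-\Omega(n)}$, and its mixing time is $e^{\Omega(n)}$. \qed

\subsection{Proof of Corollary~\ref{c:dich}}

If the diamond is not in $\mathcal H$, no member of $\mathcal H$ has an
induced diamond. Then $d(\cC)=0$, and Theorem~\ref{t:mix}(ii) applies.
Otherwise $\mathcal H$ contains the diamond and the single node, and
Theorem~\ref{t:hard}(i) applies. \qed

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

P.~Alimonti and V.~Kann. Some APX-completeness results for cubic graphs.
\emph{Theoretical Computer Science}, 237, 2000.

S.~A. Andersson, D.~Madigan and M.~D. Perlman. A characterization of Markov
equivalence classes for acyclic digraphs. \emph{Annals of Statistics}, 25,
1997.

L.~S. Chandran, L.~Ibarra, F.~Ruskey and J.~Sawada. Generating and
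characterizing the perfect elimination orderings of a chordal graph.
\emph{Theoretical Computer Science}, 307, 2003.

H.~Chang, J.~Cai and Q.~Zhou. Order-based structure learning without score
equivalence. \emph{Biometrika}, 2024. arXiv:2202.05150.

D.~M. Chickering. Optimal structure identification with greedy search.
\emph{JMLR}, 3, 2002.

D.~M. Chickering, D.~Heckerman and C.~Meek. Large-sample learning of Bayesian
networks is NP-hard. \emph{JMLR}, 5, 2004.

M.~Dyer and A.~Frieze. Computing the volume of convex bodies: a case where
randomness provably helps. \emph{Proceedings of Symposia in Applied
Mathematics}, 44, 1991.

M.~Dyer, A.~Frieze and M.~Jerrum. On counting independent sets in sparse
graphs. \emph{SIAM Journal on Computing}, 31, 2002.

M.~Dyer, A.~Frieze and R.~Kannan. A random polynomial-time algorithm for
approximating the volume of convex bodies. \emph{Journal of the ACM}, 38,
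1991.

B.~Ellis and W.~H. Wong. Learning causal Bayesian network structures from
experimental data. \emph{Journal of the American Statistical Association},
103, 2008.

N.~Friedman and D.~Koller. Being Bayesian about network structure.
\emph{Machine Learning}, 50, 2003.

A.~G\"obel, J.~Liu, P.~Manurangsi and M.~Pappik. Perfect sampling from rapid
mixing. Preprint, 2024.

J.~Harviainen and M.~Koivisto. Faster perfect sampling of Bayesian network
structures. \emph{UAI}, 2024.

R.~He, J.~Tian and H.~Wu. Structure learning in Bayesian networks of moderate
size by efficient sampling. arXiv:1501.04370, 2015.

D.~Heckerman, D.~Geiger and D.~M. Chickering. Learning Bayesian networks: the
combination of knowledge and statistical data. \emph{Machine Learning}, 20,
1995.

R.~Hemmecke, S.~Lindner and M.~Studen\'y. Learning restricted Bayesian
network structures. arXiv:1011.6664, 2010.

A.~Karzanov and L.~Khachiyan. On the conductance of order Markov chains.
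\emph{Order}, 8, 1991.

M.~Koivisto and K.~Sood. Exact Bayesian structure discovery in Bayesian
networks. \emph{JMLR}, 5, 2004.

L.~Lov\'asz and M.~Simonovits. Random walks in a convex body and an improved
volume algorithm. \emph{Random Structures and Algorithms}, 4, 1993.

C.~Meek. Strong completeness and faithfulness in Bayesian networks.
\emph{UAI}, 1995.

T.~Niinim\"aki, P.~Parviainen and M.~Koivisto. Structure discovery in
Bayesian networks by sampling partial orders. \emph{JMLR}, 17, 2016.

V.~Reiner. Signed posets. \emph{Journal of Combinatorial Theory A}, 62, 1993.

A.~Sinclair and M.~Jerrum. Approximate counting, uniform generation and
rapidly mixing Markov chains. \emph{Information and Computation}, 82, 1989.

A.~Sly. Computational transition at the uniqueness threshold. \emph{FOCS},
2010.

P.~Spirtes, C.~Glymour and R.~Scheines. \emph{Causation, Prediction, and
Search}. Second edition, MIT Press, 2000.

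R.~P. Stanley. Two poset polytopes. \emph{Discrete and Computational
Geometry}, 1, 1986.

T.~Talvitie, A.~Vuoksenmaa and M.~Koivisto. Exact sampling of directed
acyclic graphs from modular distributions. \emph{UAI}, 2019.

J.~Tian and R.~He. Computing posterior probabilities of structural features
in Bayesian networks. \emph{UAI}, 2009.

M.~Wien\"obst, M.~Bannach and M.~Li\'skiewicz. Polynomial-time algorithms for
counting and sampling Markov equivalent DAGs with applications. \emph{JMLR},
24, 2023.

Q.~Zhou and H.~Chang. Complexity analysis of Bayesian learning of
high-dimensional DAG models and their equivalence classes. \emph{Annals of
Statistics}, 51, 2023.

\endgroup
\end{document}
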